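# FAILED EPISODES SUFFICE: OFFLINE RL FROM THE OUTCOME-FILTERED LOGS OF A KNOWN POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logs of multi-turn agents are often filtered by outcome, usually by keeping the successes. In a stochastic environment, such a filter distorts the logged transitions. We show that, in the worst case, it is the failures that must be kept. Suppose that the behavior policy is Markov and known, and that the final state determines the chance of failure. From $n$ failed episodes alone, a Bellman residual method finds a policy whose failure probability is within $O(\sqrt{CH\log|\mathcal M|/n})$ of optimal. Here $H$ is the horizon, $\mathcal M$ is a finite model class containing the truth, and $C$ is the all-policy concentrability of the *unfiltered* behavior policy. This rate is minimax optimal up to a constant. A model-free version holds under realizability and completeness for a rescaled Bellman operator. In tabular problems, a polynomial-time algorithm needs only single-policy coverage. Successes admit no such guarantee: for $C\ge4H$, a learner given $n$ failures and $m$ successes needs $n+2^{-H}m=\Omega(C\log|\mathcal M|/\varepsilon^2)$ in the worst case to reach a small error $\varepsilon$.

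## 1 INTRODUCTION

A language agent may act for many turns before anyone can say whether it has succeeded. That verdict is often the only supervision, and it is commonly used twice: to label the episode, and to decide whether the episode is kept. Self-training pipelines, for example, sample from a model and discard its failures (Zelikman et al., 2022).

The theory of outcome supervision addresses the first use. Jia et al. (2025), Yuan et al. (2025) and Ren & Xie (2026) study when one label per trajectory is enough. Anonymous (2027) proposes Stochastic-TBRM, which handles random transitions by regressing an auxiliary function on logged next states. These analyses assume that the log is a fair sample from the behavior policy. Agent data can be far from that. The ALFWorld replay of Anonymous (2027) has 3,152 successes and 95 failures, and its training stage rebalances episodes by outcome.

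Selection by outcome leaves deterministic transitions intact, but it changes stochastic ones. Successes overrepresent good luck and failures overrepresent bad luck, by an amount that depends on an unknown value function. Imitating successes improves on the behavior policy (Russo, 2026), but conditioning on good outcomes need not give an optimal policy (Brandfonbrener et al., 2022; Paster et al., 2022). Trajectory importance sampling removes the bias at a cost that can be exponential in the horizon. We therefore ask:

*Can a near-optimal policy be learned with polynomially many episodes, under stochastic transitions and ordinary state-action coverage, after every episode with one of the two outcomes has been deleted?*

The answer depends on which outcome is deleted. We assume a known Markov behavior policy and an outcome whose probability is determined by the final state. Our contributions are:

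- **Failures suffice.** We give a critic–auxiliary method that uses no successful episode and does not know the failure rate. Its guarantee includes the error of the fitted auxiliary. It requires coverage of the candidate policies, and either a finite realizable model class or finite realizable and complete function classes (Theorem 3). The rate is minimax optimal (Theorem 4).
- **Partial coverage suffices in tabular problems.** A polynomial-time algorithm attains the minimax rate, up to a logarithm, under single-policy coverage (Theorem 5). For general model classes, single-policy coverage is insufficient (Proposition 2).
- **Successes do not suffice.** With all-policy concentrability $4H$ and a behavior policy that succeeds at least half the time, learning from successes can require more than $2^H$ episodes (Theorem 6). On the same problems, $O(H^2)$ failures suffice.

The asymmetry has a simple source. A filter thins each state in proportion to the behavior policy's chance of producing the retained outcome from that state. The states that vanish from a failure log are those where the agent needs no help. The states that vanish from a success log can be those where it has the most to gain.

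## 2 PRELIMINARY

**Environment and trajectories.** The MDP has countable layers $\mathcal S_0,\dots,\mathcal S_H$, a finite action set $\mathcal A$, an initial law $d_0$, and a transition kernel $P$. Write $(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. A trajectory $\tau=(s_0,a_0,\dots,s_H)$ fails with probability $c(s_H)\in[0,1]$. The *model* $(d_0,P,c)$ is unknown. A policy $\pi$, possibly randomized and history dependent, has trajectory law $\mathbb P^\pi$ and layer-$h$ occupancies $d_h^\pi(s)$ and $d_h^\pi(s,a)$.

**Objective.** We minimize the failure probability $F(\pi)=\mathbb E^\pi[c(s_H)]$. Its minimum is $F^\star$. The optimal failure probabilities satisfy
$$V^\star=c\ \text{ on }\mathcal S_H,\qquad Q^\star=PV^\star,\qquad V^\star(s)=\min_aQ^\star(s,a).$$

**Offline data.** The behavior policy $\pi_b$ is Markov, known, and positive on every action. Let $G(s)$ be its failure probability from $s$, so that
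$$G=c\ \text{ on }\mathcal S_H,\qquad G(s)=\sum_a\pi_b(a\mid s)(PG)(s,a).\tag{1}$$
Let $p=F(\pi_b)>0$. The learner receives $n$ independent trajectories from the *failure law*
$$\nu(\tau)=\mathbb P^{\pi_b}(\tau)\,c(s_H)/p.$$
It knows neither $G$ nor $p$.

**Coverage.** With $0/0=0$, define
$$C(\pi)=\sup_{h<H,\ s,\ a}\frac{d_h^\pi(s,a)}{d_h^{\pi_b}(s,a)}.$$
The all-policy concentrability is $\sup_\pi C(\pi)$. Both quantities refer to the behavior policy before filtering. We make no coverage assumption on $\nu$.

**Remark 1 (Rebalanced logs and graded scores).** Suppose that episodes are kept independently at unknown rates that depend only on success or failure. Given their number, the retained failures are independent draws from $\nu$, so our guarantees apply to them. The same holds for a terminal score $y\in[0,1]$ if all episodes with $y<1$ are kept at a common rate. In that case, set $c=1-y$ and retain each logged episode with probability $1-y$.

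## 3 FAILURE-BRM

Treating filtered transitions as draws from $P$ is inconsistent even when both outcomes appear. Suppose that action A fails with probability $3/5$. Action B leads, with equal probabilities, either to certain failure or to a state where one action succeeds and the other fails. The behavior policy is uniform. Then B is optimal and fails with probability $1/2$. If all successes and one tenth of the failures are kept, the fitted MDP assigns failure probability $3/23$ to A and $2/13$ to B, so it selects A.

**A Bellman equation for filtered logs.** The true kernel cannot in general be recovered from $\nu$. We instead learn values *relative to the behavior policy*. Call $q\ge0$ a **critic** if
$$\sum_a\pi_b(a\mid s)q(s,a)\le1\quad\text{at every nonterminal }s.$$
Set $u_q(s)=\min_aq(s,a)\in[0,1]$, with $u_q=1$ on $\mathcal S_H$. Let $\pi_q$ choose a minimizing action, breaking ties by a fixed rule. Where $G(s)>0$, define
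$$K(a,s'\mid s)=\pi_b(a\mid s)P(s'\mid s,a)\frac{G(s')}{G(s)},\qquad q^\star(s,a)=\frac{Q^\star(s,a)}{G(s)},$$
$$(\mathcal Tq)(s,a)=\frac1{\pi_b(a\mid s)}\sum_{s'}K(a,s'\mid s)\,u_q(s').\tag{2}$$
Where $G(s)=0$, set $q^\star=\mathcal Tq=0$.

**Lemma 1 (Rescaled Bellman equation).** *Under $\nu$, the trajectory is Markov with kernel $K$ and state marginals $\nu_h(s)=d_h^{\pi_b}(s)G(s)/p$. For every critic $q$, the function $\mathcal Tq$ is a critic, and*
$$G\cdot\mathcal Tq=P(Gu_q).\tag{3}$$
*Moreover, $q^\star$ is a critic, $\mathcal Tq^\star=q^\star$, and $\pi_{q^\star}$ is optimal.*

The kernel $K$ is the classical transform of Doob (1957). Although it involves the unknown $G$, the log supplies samples from it. On the support of the data,
$$(\mathcal Tq)(s,a)=\frac{\nu(a\mid s)}{\pi_b(a\mid s)}\;\mathbb E_\nu[u_q(s')\mid s,a].$$
The second factor is what an auxiliary regression like that of Anonymous (2027) estimates on the filtered log. The first is a hindsight ratio (Harutyunyan et al., 2019). By Eq. (3), their product is the true Bellman backup, up to a state-dependent scale that does not affect the choice of action.

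The essential fact is $V^\star\le G$: an optimal policy fails no more often than the behavior policy. Thus $u_{q^\star}\le1$ at every horizon. For successes, the corresponding ratio can be exponentially large.

### 3.1 Objective and algorithm

We estimate the product in one step with a Poisson-type loss. For a critic $q$ and an auxiliary critic $\xi$, define
$$L_q(\xi)=\sum_{i=1}^n\sum_{h=0}^{H-1}\Big[\sum_a\pi_b(a\mid s_h^i)\,\xi(s_h^i,a)-u_q(s_{h+1}^i)\log\xi(s_h^i,a_h^i)\Big].\tag{4}$$
We take $0\log0=0$ and allow the value $+\infty$. The first term averages over the actions that the behavior policy would take. The second uses the action that survived the filter.

**Algorithm 1: Failure-only Bellman residual minimization (Failure-BRM)**

**Require:** failed trajectories, $\pi_b$, and finite classes of critics $\mathcal Q$ and $\Xi$.

1. For each $q\in\mathcal Q$, compute $\widehat{\mathcal L}(q)=L_q(q)-\min_{\xi\in\Xi}L_q(\xi)$.
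2. Choose $\widehat q\in\arg\min_{q\in\mathcal Q}\widehat{\mathcal L}(q)$.
3. **Return** $\widehat\pi=\pi_{\widehat q}$.

Subtracting the best auxiliary loss is the double-sampling correction of Antos et al. (2008). We analyze exact minimization.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 Policy guarantee

We measure the residual of a critic at a state, and along a failed trajectory, by
$$e_q(s)=\sum_a\pi_b(a\mid s)\Big(\sqrt{q(s,a)}-\sqrt{\mathcal Tq(s,a)}\Big)^2,\qquad
\mathcal E(q)=\mathbb E_\nu\min\Big\{1,\sum_{h<H}e_q(s_h)\Big\}.$$
The following lemma passes from the filtered law to the true environment using only unfiltered coverage.

**Lemma 2 (Residuals on failures control performance).** *If $q$ is a critic and $C(\pi),C(\pi_q)\le C$, then*
$$\sqrt{F(\pi_q)}\le\sqrt{F(\pi)}+4\sqrt{pCH\,\mathcal E(q)}.$$

**Assumption 1 (Realizability and completeness).** We have $q^\star\in\mathcal Q$, and $\mathcal Tq\in\Xi$ for every $q\in\mathcal Q$.

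**Assumption 2 (Coverage).** We have $C(\pi_q)\le C$ for every $q\in\mathcal Q$.

**Theorem 3 (Failures suffice).** *Under Assumptions 1 and 2, let $\Lambda=\log((2|\mathcal Q|+|\Xi|)/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sqrt{F(\widehat\pi)}\le\sqrt{F^\star}+13\sqrt{\frac{pCH\Lambda}{n}}.$$
*Consequently,*
$$F(\widehat\pi)-F^\star\le26\sqrt{\frac{pF^\star CH\Lambda}{n}}+169\,\frac{pCH\Lambda}{n}.$$

Since $F^\star\le p$, a log of $O(CH\Lambda/\varepsilon^2)$ failures gives excess failure probability $\varepsilon p$ for any $\varepsilon\le1$, however rare failures are. If some policy never fails, $O(CH\Lambda/\varepsilon)$ suffice.

Assumption 1 concerns the rescaled operator, but ordinary model realizability implies it.

**Corollary 1 (Model classes).** *Let the true model lie in a known finite class $\mathcal M$ with $|\mathcal M|\ge2$, and let its all-policy concentrability be at most $C$. For classes $\mathcal Q,\Xi$ constructed from $\mathcal M$ and $\pi_b$, Theorem 3 holds with $\Lambda=\log(3|\mathcal M|^2/\delta)$, and*
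$$\mathbb E[F(\widehat\pi)]-F^\star=O\left(\sqrt{\frac{pF^\star CH\log|\mathcal M|}{n}}+\frac{pCH\log|\mathcal M|}{n}\right).$$

**Theorem 4 (Matching lower bound).** *Let $H,d,n\ge1$ be integers, $C\ge4$, and $0<\phi\le p\le1/3$. There are a behavior policy and $2^d$ models, each with $F(\pi_b)=p$, $F^\star\le\phi$ and all-policy concentrability at most $C$, such that every learner given $n$ failures satisfies, in some model,*
$$\mathbb E[F(\widehat\pi)]-F^\star\ge\frac1{64}\min\left\{\phi,\sqrt{\frac{p\phi CHd}{n}}\right\}.$$
*If $d=SH$ for an integer $S$, the models can be chosen with at most $S+2$ states per layer.*

In this parameter range, the minimax excess failure probability is therefore $\Theta(\sqrt{p\phi CHd/n})$ whenever $n\ge CHdp/\phi$.

### 4.2 Partial coverage in tabular problems

Suppose that $|\mathcal S_h|\le S$ and that $n$ is even. Put $\iota=\log(6S|\mathcal A|H/\delta)$ and split the log into two halves. If the first half visits $s$ exactly $N(s)$ times, set
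$$k(s)=\Big\lceil\big(\sqrt{N(s)}-2\sqrt\iota\big)_+^2\Big\rceil.$$

Set $u=1$ on $\mathcal S_H$ and work backward through the layers. If $k(s)=0$, or if the second half visits $s$ fewer than $k(s)$ times, set $u(s)=1$. Otherwise, let $\widehat t(s,a)$ be the average of $\mathbf 1\{a_h=a\}u(s_{h+1})$ over the first $k(s)$ of those visits, and set
$$\bar q(s,a)=\frac{\big(\sqrt{\widehat t(s,a)}+\sqrt{\iota/k(s)}\big)^2}{\pi_b(a\mid s)},\qquad u(s)=\min\{1,\min_a\bar q(s,a)\}.$$
The policy $\widehat\pi$ minimizes $\bar q(s,\cdot)$ where $u(s)<1$, and follows $\pi_b$ elsewhere. This computation takes polynomial time.

**Theorem 5 (Single-policy coverage).** *With probability at least $1-\delta$, this policy is no worse than $\pi_b$ from every state, and every deterministic Markov policy $\pi$ satisfies*
$$\sqrt{F(\widehat\pi)}\le\sqrt{F(\pi)}+9H\sqrt{\frac{pS\,C(\pi)\,\iota}{n}}.$$

Theorem 4 with $d=SH$ shows that the resulting leading term is optimal up to the logarithm.

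### 4.3 Learning from successes

Now give the learner, in addition, $m$ independent behavior trajectories conditioned on success. We allow $n=0$.

**Theorem 6 (Successes can be exponentially less informative).** *Let $H\ge2$, $d\ge1$, $C\ge4H$ and $n+m\ge1$. There are a behavior policy and $2^d$ models with at most $d+3$ states per layer, each with all-policy concentrability at most $C$ and the same $p\in[3/16,1/2]$, such that every learner satisfies, in some model,*
$$\mathbb E[F(\widehat\pi)]-F^\star\ge\frac1{128}\min\left\{1,\sqrt{\frac{Cd}{n+2^{-H}m}}\right\}.$$

For $C\ge4H$ and target error $\varepsilon<1/128$, Theorem 6 requires $n+2^{-H}m=\Omega(Cd/\varepsilon^2)$. Corollary 1 reaches that error with $m=0$ and $n=O(CHd/\varepsilon^2)$. Thus deleting all successes costs at most a factor $O(H)$ in worst-case sample complexity, while deleting all failures costs a factor $\Omega(2^H/H)$.

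The price of using successes is governed by how much the behavior policy can be improved. Say that a model has *improvement ratio* at most $B\ge1$ if, from every state, the optimal success probability is at most $B$ times that of $\pi_b$.

**Proposition 1.** *In the setting of Corollary 1, suppose that $p<1$ and that every model in $\mathcal M$ has improvement ratio at most $B$. From $m$ successes alone, a variant of Algorithm 1 achieves, with probability at least $1-\delta$,*
$$F(\widehat\pi)-F^\star\le26\sqrt{\frac{BCH\log(3|\mathcal M|^2/\delta)}{m}}.$$

The models in Theorem 6 have improvement ratio at most $2^H$. On them, the upper and lower sample bounds for successes agree up to a factor $O(H)$.

## 5 LIMITS OF FAILURE-ONLY LEARNING

Three of our restrictions cannot simply be removed.

**Proposition 2.** *In each setting below, every learner incurs the stated expected excess $\mathbb E[F(\widehat\pi)]-F^\star$ on some problem.*

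1. ***Unknown behavior policy.*** *With $H=1$, all-policy concentrability $3$, and any number of failures, the excess is at least $1/4$.*
2. ***Single-policy coverage with a general model class.*** *With $|\mathcal M|=2^H$, an optimal policy satisfying $C(\pi^\star)\le4H$, and $n\le2^{H-4}$ failures, the excess is at least $1/4$.*
3. ***Three grades with unknown retention rates.*** *With $H=1$, scores in $\{0,1/2,1\}$, unknown score-dependent retention rates in $\{1/2,1\}$, and a log of any size, the excess is at least $1/12$.*

The second statement differs from the unfiltered setting, where single-policy coverage and model realizability suffice (Uehara & Sun, 2022).

## 6 CONCLUSION

For a known Markov behavior policy, failed episodes alone support near-optimal offline RL under model realizability and all-policy coverage. Successful episodes alone can require exponentially more data under the same assumptions. These are worst-case statistical results for an unregularized terminal objective, and we report no experiments. Hidden additive rewards, approximately known behavior policies, and efficient optimization of Algorithm 1 for large classes remain open.

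## REFERENCES

Anonymous. An end-to-end offline RL approach to multi-turn agentic alignment. Submission to *ICLR*, 2027.

A. Antos, C. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

A. Ayoub et al. Switching the loss reduces the cost in batch reinforcement learning. *ICML*, 2024.

D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.

M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 1957.

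D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

A. Harutyunyan et al. Hindsight credit assignment. *NeurIPS*, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

R. Laroche, P. Trichelair, and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

M. Mangel and F. J. Samaniego. Abraham Wald's work on aircraft survivability. *JASA*, 1984.

K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

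X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

E. Vittinghoff and D. C. Bauer. Case-only analysis of treatment–covariate interactions in clinical trials. *Biometrics*, 2006.

Z. Wei, A. Qu, and R. Miao. Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206, 2026.

T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

Y. Yuan, F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. *NeurIPS*, 2025.

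E. Zelikman, Y. Wu, J. Mu, and N. Goodman. STaR: Bootstrapping reasoning with reasoning. *NeurIPS*, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

X. Zhu et al. The surprising effectiveness of negative reinforcement in LLM reasoning. *NeurIPS*, 2025.

## A PROOFS

### A.1 Rescaled Bellman equation

*Proof of Lemma 1.* By Eq. (1), $K(\cdot\mid s)$ is a probability law when $G(s)>0$. If $G(s)=0$, positivity of $\pi_b$ gives $(PG)(s,a)=0$ for every $a$. Hence $\nu$ never visits such a state, and both sides of Eq. (3) vanish there.

On trajectories that avoid these states, the factors of $G$ telescope:
$$\nu(\tau)=\frac{d_0(s_0)G(s_0)}p\prod_{h<H}K(a_h,s_{h+1}\mid s_h).$$
This proves the Markov property. Bayes' rule gives the marginals. Substituting $K$ into Eq. (2) gives Eq. (3), and $u_q\le1$ shows that $\mathcal Tq$ is a critic.

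Since $0\le V^\star\le G$, we have $\sum_a\pi_bQ^\star\le\sum_a\pi_bPG=G$. Thus $q^\star$ is a critic. Also $Gu_{q^\star}=V^\star$ at every state, so Eq. (3) gives $\mathcal Tq^\star=q^\star$. Finally, $\pi_{q^\star}$ minimizes $Q^\star$ where $G>0$, and $Q^\star$ vanishes elsewhere. ∎

### A.2 Policy guarantee

*Proof of Lemma 2.* By the formula for $\nu_h$, every policy $\sigma$ with $C(\sigma)\le C$ and every function $\psi\ge0$ satisfy
$$\mathbb E^\sigma[G(s_h)\psi(s_h,a_h)]\le Cp\,\mathbb E_\nu\Big[\sum_a\pi_b(a\mid s_h)\psi(s_h,a)\Big].\tag{5}$$

*Step 1: handle the clipping.* Let $W=\sum_{h<H}e_q(s_h)$. Write $\mathcal E(q)=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\nu(W>1),\qquad\mathcal E_2=\mathbb E_\nu[W\mathbf 1\{W\le1\}].$$
Call $s\in\mathcal S_h$ *bad* if $\nu_h(s)>0$ and $\nu(W>1\mid s_h=s)>1/2$. Call it *good* otherwise. Conditioning on $s_h$ gives
$$\nu_h(\mathrm{bad})\le2\mathcal E_1,\qquad\sum_{h<H}\mathbb E_\nu[e_q(s_h)\mathbf 1\{s_h\text{ good}\}]\le2\mathcal E_2.\tag{6}$$

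*Step 2: compare consecutive layers.* Fix $\sigma\in\{\pi,\pi_q\}$ and define
$$x_h=\mathbb E^\sigma[G(s_h)u_q(s_h)],\qquad y_h=\mathbb E^\sigma[G(s_h)q(s_h,a_h)].$$
The value $x_0$ does not depend on $\sigma$, and $x_H=F(\sigma)$. We have $x_h\le y_h$, with equality when $\sigma=\pi_q$. By Eq. (3),
$$x_{h+1}=\mathbb E^\sigma[G(s_h)\,\mathcal Tq(s_h,a_h)].$$
Put $b=2Cp\mathcal E_1$ and define $g_h\ge0$ by
$$g_h^2=\mathbb E^\sigma\Big[G(s_h)\big(\sqrt q-\sqrt{\mathcal Tq}\big)^2(s_h,a_h)\,\mathbf 1\{s_h\text{ good}\}\Big].$$
Both $q$ and $\mathcal Tq$ are critics. By Eqs. (5) and (6), bad states therefore contribute at most $b$ to each of $y_h$ and $x_{h+1}$, and $\sum_hg_h^2\le2Cp\mathcal E_2$. The $L^2$ triangle inequality on the good states gives
$$x_{h+1}\le(\sqrt{y_h}+g_h)^2+b,\qquad y_h\le(\sqrt{x_{h+1}}+g_h)^2+b.\tag{7}$$

*Step 3: iterate.* Any nonnegative sequence with $z_{j+1}\le(\sqrt{z_j}+g_j)^2+b$ satisfies
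$$\sqrt{z_j}\le\sqrt{z_0+jb}+\sum_{i<j}g_i.$$
This follows by induction from $(\sqrt z+g)^2+b\le(\sqrt{z+b}+g)^2$. By Cauchy–Schwarz,
$$\sqrt{Hb}+\sum_hg_h\le\sqrt{2pCH}\big(\sqrt{\mathcal E_1}+\sqrt{\mathcal E_2}\big)\le R:=2\sqrt{pCH\mathcal E(q)}.$$
For $\sigma=\pi_q$, iterate the first inequality of Eq. (7) forward to get $\sqrt{F(\pi_q)}\le\sqrt{x_0}+R$. For $\sigma=\pi$, iterate the second backward to get $\sqrt{x_0}\le\sqrt{F(\pi)}+R$. Combining these proves the lemma. ∎

*Proof of Theorem 3.* Fix critics $q,\xi$ and a state $s$ with $G(s)>0$. Draw $(a,s')\sim K(\cdot\mid s)$ and put $U=u_q(s')\in[0,1]$. For each action $j$, write
$$t_j=\pi_b(j\mid s)\,\mathcal Tq(s,j)=\mathbb E[U\mathbf 1\{a=j\}],\qquad v_j=\pi_b(j\mid s)\,\xi(s,j).$$
Almost surely, $U>0$ implies $t_a>0$. In particular, $L_q(\mathcal Tq)$ is almost surely finite. The one-step loss of $\xi$ minus that of $\mathcal Tq$ is
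$$X=\sum_j(v_j-t_j)-U\log(v_a/t_a),$$
where the last term is zero if $U=0$. Using $z^U\le1+U(z-1)$ for $z\ge0$, and then $1+x\le e^x$, we obtain
$$\mathbb Ee^{-X/2}\le e^{-\frac12\sum_j(v_j-t_j)}\Big(1+\sum_j\big(\sqrt{v_jt_j}-t_j\big)\Big)\le e^{-\frac12e_{\xi,q}(s)},$$
where $e_{\xi,q}(s)=\sum_j(\sqrt{v_j}-\sqrt{t_j})^2$. Note that $e_{q,q}=e_q$.

The trajectories are independent and Markov. Successive conditioning shows that the product of $e^{(e_{\xi,q}(s)-X)/2}$ over all $nH$ transitions has mean at most one. By Markov's inequality, except with probability $e^{-\Lambda}$,
$$\sum_{i,h}e_{\xi,q}(s_h^i)\le L_q(\xi)-L_q(\mathcal Tq)+2\Lambda.\tag{8}$$

Next let $Z_i=\min\{1,\sum_he_q(s_h^i)\}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-Z_i}\le e^{-\mathcal E(q)/2}$. Hence, except with probability $e^{-\Lambda}$,
$$n\mathcal E(q)\le2\sum_{i,h}e_q(s_h^i)+2\Lambda.\tag{9}$$

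Apply Eq. (8) to the pairs $(\xi,q^\star)$ for $\xi\in\Xi$ and $(q,q)$ for $q\in\mathcal Q$. Apply Eq. (9) to every $q\in\mathcal Q$. With probability at least $1-\delta$, all these inequalities hold.

Because $\mathcal Tq^\star=q^\star$, the first family gives $\widehat{\mathcal L}(q^\star)\le2\Lambda$. Because $\mathcal T\widehat q\in\Xi$, the second gives
$$\sum_{i,h}e_{\widehat q}(s_h^i)\le\widehat{\mathcal L}(\widehat q)+2\Lambda\le\widehat{\mathcal L}(q^\star)+2\Lambda\le4\Lambda.$$
Eq. (9) now yields $\mathcal E(\widehat q)\le10\Lambda/n$. Apply Lemma 2 with $\pi=\pi_{q^\star}$ and use $4\sqrt{10}<13$. Squaring gives the second bound. ∎

*Proof of Corollary 1.* Each model $M$, together with $\pi_b$, determines a critic $q_M^\star$ and an operator $\mathcal T_M$. Take
$$\mathcal Q=\{q_M^\star:M\in\mathcal M\},\qquad\Xi=\{\mathcal T_Mq_{M'}^\star:M,M'\in\mathcal M\}.$$
Both assumptions hold, and $2|\mathcal Q|+|\Xi|\le3|\mathcal M|^2$.

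Let $Y=(\sqrt{F(\widehat\pi)}-\sqrt{F^\star})^2$. The algorithm does not depend on $\delta$, so integrating its tail bound gives
$$\mathbb EY\le169\,pCH\big(1+\log(3|\mathcal M|^2)\big)/n.$$
Now apply Jensen's inequality to $F(\widehat\pi)-F^\star=2\sqrt{F^\star Y}+Y$. ∎

*Proof of Proposition 1.* Within this proof, let $c,G,V^\star,Q^\star$ denote success probabilities, and let $\nu$ be the success law. Put $J=1-F$. For $q$ with values in $[0,1]$, set $u_q=\max_aq$, with $u_q=1/B$ on $\mathcal S_H$. Let $\pi_q$ maximize $q$.

Define $q^\star=Q^\star/(BG)$, with value zero where $G=0$. The improvement ratio ensures that $q^\star\le1$. Eq. (3) still holds and $Gu_{q^\star}=V^\star/B$, so $\mathcal Tq^\star=q^\star$. Construct the classes as in Corollary 1. The concentration argument uses only $u_q\in[0,1]$, so again $\mathcal E(\widehat q)\le10\Lambda/m$.

In the proof of Lemma 2, Eq. (7) remains valid with $p$ replaced by $J(\pi_b)\le1$. Now $x_H=J(\sigma)/B$ and $x_h\ge y_h$, with equality for $\pi_q$. Iterate forward for the optimal policy and backward for $\widehat\pi$. This gives
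$$\sqrt{1-F^\star}\le\sqrt{J(\widehat\pi)}+13\sqrt{BCH\Lambda/m}.$$
The two square roots of success probabilities sum to at most $2$, which proves the claim. ∎

### A.3 Partial coverage

Write $\mathrm{kl}$ for the binary relative entropy. If $\widehat z$ averages $k$ independent copies of a $[0,1]$-valued variable with mean $z$, then Hoeffding (1963) bounds each tail beyond $x$ by $e^{-k\,\mathrm{kl}(x,z)}$. Since $\mathrm{kl}(x,z)\ge(\sqrt x-\sqrt z)^2$,
$$\mathbb P\Big(|\sqrt{\widehat z}-\sqrt z|>\sqrt{\iota/k}\Big)\le2e^{-\iota}.\tag{10}$$

*Proof of Theorem 5.* Let $n'=n/2$.

*Step 1: concentration.* By Eq. (10), the square root of each visit count, in either half, is within $\sqrt\iota$ of $\sqrt{n'\nu_h(s)}$, except with probability $2e^{-\iota}$. When all these bounds hold, the second half visits every $s$ at least $k(s)$ times, and
$$\sqrt{k(s)}\ge\sqrt{n'\nu_h(s)}-3\sqrt\iota.\tag{11}$$

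Generate the second half by attaching an independent infinite list of draws from $K(\cdot\mid s)$ to each state with $G(s)>0$. The $j$th visit to $s$ uses the $j$th entry. Consider the run that reads the first $k(s)$ entries whether or not they were visited. It agrees with the algorithm when the count bounds hold.

Given the first half, this run's values $u$ on layer $h+1$ are independent of the lists on layer $h$. We may therefore apply Eq. (10) to each $\widehat t(s,a)$, whose conditional mean is
$$t(s,a)=\sum_{s'}K(a,s'\mid s)u(s').$$
The total exceptional probability is at most $2(|\mathcal A|+2)SHe^{-\iota}\le\delta$. Outside this event, whenever $k(s)>0$,
$$t(s,a)\le\pi_b(a\mid s)\,\bar q(s,a)\le\Big(\sqrt{t(s,a)}+2\sqrt{\iota/k(s)}\Big)^2.\tag{12}$$
By the definition of $K$, we also have $G(s)t(s,a)/\pi_b(a\mid s)=P(Gu)(s,a)$.

*Step 2: the values are upper bounds.* Let $V^{\widehat\pi}(s)$ be the failure probability of $\widehat\pi$ from $s$. We show by backward induction that $V^{\widehat\pi}\le Gu$. Equality holds on $\mathcal S_H$. If $u(s)<1$ and $a$ is the chosen action, Eq. (12) gives
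$$V^{\widehat\pi}(s)\le P(Gu)(s,a)\le G(s)\bar q(s,a)=G(s)u(s).$$
If $u(s)=1$, the policy follows $\pi_b$, and Eq. (1) gives $V^{\widehat\pi}(s)\le G(s)$. Since $u\le1$, this proves the first claim.

*Step 3: the upper bounds are accurate.* Let $a=\pi(s)$ and $\nu_h(s)>0$. Then
$$\sqrt{u(s)}\le\sqrt{\frac{t(s,a)}{\pi_b(a\mid s)}}+6\sqrt{\frac{\iota}{n'\nu_h(s)\pi_b(a\mid s)}}.$$
Indeed, if $n'\nu_h(s)<36\iota$, the right side exceeds one. Otherwise Eq. (11) gives $k(s)\ge n'\nu_h(s)/4$, and Eq. (12) applies. Multiplying by $\sqrt{G(s)}$ yields
$$\sqrt{G(s)u(s)}\le\sqrt{P(Gu)(s,a)}+6\sqrt{\frac{p\iota}{n'd_h^{\pi_b}(s,a)}}.$$
This also holds at reachable states with $\nu_h(s)=0$, because $G(s)=0$ there.

Put $x_h=\mathbb E^\pi[G(s_h)u(s_h)]$ and take $L^2(d_h^\pi)$ norms. The policy $\pi$ uses at most $S$ state-action pairs in each layer, so
$$\sqrt{x_h}\le\sqrt{x_{h+1}}+6\sqrt{pS\,C(\pi)\iota/n'}.$$
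Sum over $h$, and use $F(\widehat\pi)\le x_0$, $x_H=F(\pi)$ and $6\sqrt2<9$. ∎

### A.4 Lower bounds

All constructions have actions $\{0,1\}$ and absorbing states *safe* and *dead*, which end in success and failure respectively. The behavior policy is uniform unless specified otherwise. We use two standard facts.

First, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. For $0<\alpha,\Delta\le1/2$, let $r_\pm=\alpha(1\pm\Delta(1-\alpha))$. Then $r_\pm(1-r_\pm)\ge\alpha(1-\alpha)/4$, so
$$\mathrm{kl}(r_\pm,r_\mp)\le16\alpha\Delta^2.\tag{13}$$

Second, let $\theta$ be uniform on $\{\pm1\}^d$. Suppose that changing any one sign changes the data law by KL divergence at most $1/2$. Pinsker's inequality bounds the corresponding total variation by $1/2$. Every randomized guess of a given sign then errs with probability at least $1/4$. We call this the *testing bound*; it is the basic step of Assouad's method.

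*Proof of Theorem 4.* There are $S$ lanes, each with one state per layer. Call the $SH$ nonterminal lane states *cells*, and give each cell a sign. In general, take $S=d$ and use one sign per lane. For the last claim, use one sign per cell. In both cases each sign controls $SH/d$ cells. Set
$$\alpha=\frac2C,\qquad\Delta=\min\left\{\frac1{2H},\sqrt{\frac{pCd}{64H\phi n}}\right\}.$$

The initial law puts mass $e\phi/S$ on each lane, where $e$ is Euler's number. It puts mass $2(p-\phi)$ on a state whose two actions lead to safe and dead. These masses sum to at most $ep<1$, and the remainder starts in safe.

In a cell, $\pi_b$ plays $1$ with probability $\alpha$. If the cell has sign $\theta$, action $a$ stays in the lane with probability
$$e^{-1/H}\big(1+\theta\Delta(a-\alpha)\big)\in\big[e^{-2/H},e^{-1/(2H)}\big],$$
and otherwise moves to safe. An episode that ends in a lane fails. Under $\pi_b$, the probability of staying is $e^{-1/H}$ for either sign. Hence $F(\pi_b)=\phi+(p-\phi)=p$ and $F^\star\le\phi$.

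*Coverage.* No policy can multiply the behavior probability of any state by more than two. For lane states, the ratio is at most $e^{1/2}$. For the mass that has left the lanes, use $1-e^{-2h/H}\le2(1-e^{-h/H})$. The remaining contributions to safe and dead have ratio at most two. Every action has behavior probability at least $\alpha$, so $C(\pi)\le2/\alpha=C$.

*Information.* Under $\nu$, each lane has probability $\phi/(pS)$ for all signs. Given the lane, the actions are independent Bernoulli variables with parameters $r_\pm$. By Eq. (13), changing one sign changes the law of the log by KL divergence at most
$$n\cdot\frac{SH}d\cdot\frac{\phi}{pS}\cdot16\alpha\Delta^2\le\frac12.$$

*Excess failure.* Every policy satisfies
$$F(\pi)-F^\star=\sum_{h<H}\mathbb E^\pi[Q^\star(s_h,a_h)-V^\star(s_h)].$$
Run the output policy along a lane with exits disabled. Its action at a cell gives a randomized guess of that cell's sign, computed from the data alone. Let $w$ be the probability that this action is the worse one.

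Put $\lambda=e^{-1/H}(1-\Delta)$. In the true model, the policy reaches this cell, in layer $h$, and takes the worse action with probability at least $(e\phi/S)\lambda^hw$. The gap between the two action values is at least $e^{-1/H}\Delta\lambda^{H-h-1}$. Since $(1-\Delta)^{H-1}\ge1/2$, the cell contributes at least $\phi\Delta w/(2S)$.

By the testing bound, $w$ averages at least $1/4$. Summing over cells gives average excess at least $\phi\Delta H/8$, which implies the stated bound. ∎

*Proof of Theorem 6.* Set
$$N=n+2^{-H}m,\qquad\alpha=\frac1C,\qquad\Delta=\min\left\{\frac12,\frac14\sqrt{\frac{Cd}N}\right\}.$$
The initial law puts mass $1/2$ on safe, $1/4$ on a state *wait*, and $1/(4d)$ on each of $d$ *forks*. Later layers contain safe, dead, wait and *lock*. The transitions are as follows.

- At fork $j$, the behavior policy plays $1$ with probability $\alpha$. Action $a$ leads to lock with probability $\frac12(1+\theta_j\Delta(a-\alpha))$, and otherwise to dead.
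- At lock, action $1$ stays at lock and action $0$ leads to dead.
- At wait in layer $h$, either action leads to lock with probability $1/(H-h)$, and otherwise stays at wait. The entry layer is thus uniform on $\{1,\dots,H\}$.

Only episodes that end in dead fail. From a fork, $\pi_b$ enters the lock with probability $1/2$ and succeeds with probability $2^{-H}$. Hence $p$ does not depend on $\theta$ and lies in $[3/16,1/2]$. Since $\pi_b$ is uniform at all other states, the improvement ratio is at most $2^H$.

*Coverage.* In every layer $h\ge1$, the behavior probabilities of lock and dead are at least $1/(4H)$ and $1/8$. Under any policy, each is at most $1/2$. Their state-action ratios are therefore at most $4H$ and $8\le4H$. The ratios at safe and wait are at most $2$, and those at forks are at most $C$.

*Information.* Change $\theta_j$. For $|x|\le1/2$, we have $\mathrm{kl}(\frac{1+x}2,\frac{1-x}2)\le16x^2/3$. Also $\mathbb E^{\pi_b}(a-\alpha)^2\le\alpha$ at a fork. The KL divergence between the unfiltered laws is thus at most $4\alpha\Delta^2/(3d)$.

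The two models have the same $p$. By the chain rule, the divergence between their failure laws is at most
$$\frac{4\alpha\Delta^2}{3dp}\le\frac{8\alpha\Delta^2}d.$$

The success laws differ only on episodes that start at fork $j$. This event has conditional probability $2^{-H}/(4d(1-p))\le2^{-H}/(2d)$ in both models. Such an episode is determined by its first action, which is Bernoulli with parameter $r_\pm$. By Eq. (13), the divergence between the success laws is at most $8\cdot2^{-H}\alpha\Delta^2/d$. The total divergence is therefore at most $8N\alpha\Delta^2/d\le1/2$.

*Excess failure.* An optimal policy always succeeds from lock, so the worse action at a fork loses $\Delta/2$. The forks have total mass $1/4$. By the testing bound, the average excess is at least $\Delta/32$, which proves the theorem. ∎

*Proof of Proposition 2.*

(1) Use one initial state. In the first problem, let $\pi_b=(2/3,1/3)$, and let the actions lead to dead with probabilities $(1/2,1)$. In the second, exchange the actions. Both failure laws are uniform on the two actions. The optimal actions differ and the gap is $1/2$, so the average excess is $1/4$.

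(2) Take $N=2^H$ lanes, each with its own lock and wait states in every layer. In an *ordinary* lane, these behave as in the proof of Theorem 6. In a *reversed* lane, action $0$ at lock leads to safe, and ending at lock is a failure.

In model $M_j$, only lane $j$ is reversed. The initial law puts mass $1/3$ on its lock. It spreads mass $1/3$ evenly over the other locks, and mass $1/3$ evenly over the other wait states.

The policy that plays $0$ in lane $j$ and $1$ elsewhere never fails. It visits each ordinary lock state with probability at most $2/(3(N-1))$, against at least $1/(3H(N-1))$ under $\pi_b$. Its state-action ratios are therefore at most $4H$ there, and they are at most $4$ elsewhere.

Let $\bar\nu$ be the failure law when all lanes are ordinary and the initial state is uniform over all lock and wait states. In $M_j$ we have $p\ge1/3$, so lane $j$ accounts for at most a fraction $2^{-H}$ of failures. The remaining failures have law $\bar\nu$ conditioned on avoiding lane $j$. Hence the failure law of $M_j$ is within total variation $2\cdot2^{-H}$ of $\bar\nu$.

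Let $z_i$ be the probability that the output policy, started at the lock of lane $i$, plays $1$ throughout. Its excess in $M_j$ is at least
$$R_j=\frac{z_j}3+\frac13\Big(1-\frac1{N-1}\sum_{i\ne j}z_i\Big)\in[0,2/3].$$
For every policy, the average of $R_j$ over $j$ is $1/3$. Replacing the data law by $\bar\nu^{\otimes n}$ changes $\mathbb ER_j$ by at most $\frac23\cdot2n2^{-H}\le1/12$. The average excess is therefore at least $1/4$.

(3) Action $0$ always scores $1/2$. Action $1$ scores $1$ with probability $2/3$ in one problem and $1/3$ in the other, and otherwise scores $0$. In each problem, keep the likelier of the scores $0$ and $1$ at rate $1/2$, and keep everything else. The two logs have the same law. The optimal actions differ and the gap is $1/6$, so the average excess is $1/12$. ∎

## B RELATED WORK

**Outcome supervision.** Our starting point is Anonymous (2027), whose auxiliary regression presumes unfiltered transitions and whose policy guarantee uses the exact conditional expectation. Jia et al. (2025) and Yuan et al. (2025) transfer errors in additive returns using state-action coverage. Ren & Xie (2026) give sharp rates for noisy additive labels and an exponential lower bound when success is a conjunction of hidden step outcomes. These works hide intermediate rewards but retain a fair sample of trajectories. We study terminal outcomes and remove trajectories, so our results do not subsume their treatment of hidden rewards.

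**Learning from one outcome.** Brandfonbrener et al. (2022) and Paster et al. (2022) show that return-conditioned methods can fail under stochastic dynamics. Theorem 6 applies to every learner. Russo (2026) characterizes the improvement obtained by imitating successes, and Brun & Sun (2026) study the convergence of repeated success conditioning. Zhu et al. (2025) find empirically that on-policy updates from negative samples alone can be effective. To our knowledge, Theorems 3–5 are the first minimax guarantees for finding a near-optimal policy from a fixed log of failures in a stochastic MDP.

**Selected data.** The one-step principle is classical: known exposure probabilities let one infer relative risks from a single outcome group. It underlies Wald's analysis of returning aircraft (Mangel & Samaniego, 1984) and case-only analyses of trials (Vittinghoff & Bauer, 2006). Its trajectory version is
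$$\frac{F(\pi)}p=\mathbb E_\nu\prod_{h<H}\frac{\pi(a_h\mid s_h)}{\pi_b(a_h\mid s_h)}$$
for Markov $\pi$. The same identity holds for successes, so identification alone does not reveal the asymmetry proved here. Wei et al. (2026) study a related evaluation problem in which rewards are missing not at random.

**Proof techniques.** The two-class residual objective follows Antos et al. (2008) and Chen & Jiang (2019), and comparison along two policies follows Xie & Jiang (2020). The exponential-moment argument is standard in likelihood analysis (Zhang, 2006). Foster & Krishnamurthy (2021) and Ayoub et al. (2024) use logarithmic losses to obtain bounds that shrink with the optimal cost. The tabular algorithm uses the subsampling idea of Li et al. (2024) and, like Laroche et al. (2019), falls back on the behavior policy where data are scarce. The additional step here is to rescale values by the behavior failure probability. This makes the Bellman equation estimable from the filtered log, keeps its regression targets bounded, and permits the change of measure in Eq. (5) under unfiltered coverage.
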